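# On the smoothing property of asynchronous iteration methods for symmetric M-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pott (Linear Algebra Appl. 283 (1998) 1–33) used the graph of an asynchronous iteration to prove convergence for consistent systems with a singular M-matrix. Here the same graph yields estimates which do not depend on the matrix. Let $A$ be a symmetric M-matrix with positive diagonal, singular or not, and let a consistent system $Ax=b$ be relaxed asynchronously with a fixed parameter $0<\omega<1$. Assume that each component is updated between one and $q$ times per sweep, uses its own current value, and reads the others at most one sweep late. We show that the iteration is paracontracting in the energy seminorm after a number of sweeps depending only on $q$ and $\omega$, and that it has the smoothing property of multigrid theory. No relation between $\omega$ and the delays is required. Among symmetric semidefinite matrices with positive diagonal, these conclusions hold for all $q$ exactly when the comparison matrix is semidefinite. If all level matrices are of this kind and the usual multilevel hypotheses hold, V-cycles with sufficiently many asynchronous sweeps converge independently of the mesh size. The estimates extend to countably infinite systems.

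*Keywords:* Asynchronous iterations; Paracontractions; Smoothing property; Multigrid methods

## 1. Introduction

In Ref. [17] Pott studies asynchronous iterations for a consistent linear system $x=Tx+f$. We write them as

$$
x_i(j+1):=\begin{cases}\displaystyle\sum_{l=1}^n t_{il}\,x_l(s^{il}(j))+f_i&\text{if } i\in S_j,\\ x_i(j)&\text{otherwise,}\end{cases}\qquad j=0,1,\dots \tag{1}
$$

Here $S_j$ is the set of components updated in step $j$, and $0\le s^{il}(j)\le j$ tells which value of component $l$ is available to component $i$.

The scheme goes back to Chazan and Miranker [8], who proved convergence for $\rho(|T|)<1$. Baudet [4] bounded the rate in terms of this spectral radius. If $T$ is nonnegative and $\rho(T)=1$, delays can keep several solutions alive. For irreducible $T$, Lubachevsky and Mitra [13] excluded this by letting one component with a positive diagonal entry use its own current value. Pott explained their condition by a graph, which records the iterates used to compute each new iterate. The paths of this graph have to merge, a property he calls confluence.

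Our main example is the damped relaxation of $Ax=b$, where $A$ is symmetric with positive diagonal $D$. In the unknown $D^{1/2}x$ it is given by

$$
T=I-\omega D^{-1/2}AD^{-1/2},\qquad f=\omega D^{-1/2}b,\qquad 0<\omega<1. \tag{2}
$$

We have $\rho(|T|)\le1$ if and only if the comparison matrix $D-|A-D|$ is positive semidefinite. This includes all symmetric M-matrices with positive diagonal.

For large systems, relaxation is mostly used as the smoother of a multigrid method. There it must not increase the energy of the error, and it must make the residual small in a number of sweeps independent of the mesh size $h$. Asynchronous smoothers have been implemented and tested [1,19], but the theorems above give neither property. Indeed $\rho(T)=1-O(h^2)$, so an estimate which is uniform in $h$ is in the limit an estimate for a singular, infinite system. It is therefore confluence, and not contraction in a maximum norm, which has to be made quantitative.

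We do this under the assumptions listed in the abstract. With $L=I-T$, $\|e\|_L^2=\langle Le,e\rangle$, and $e_K$ the error after $K$ sweeps, we prove

$$
\|e_K\|_L^2+c\|Le_0\|^2+cK^{\alpha}\|Le_K\|^2\le\|e_0\|_L^2\quad(K\ge K_0),\qquad \|e_K\|_L^2\le CK^{-\alpha}\|e_0\|^2 .
$$

The positive constants $K_0,c,C,\alpha$ depend only on $q$ and $\omega$. They do not depend on the dimension, the sparsity or the spectrum of $A$. Their numerical values, as given by the proof, are very pessimistic.

Section 2 defines the schedules and the matrices attached to their graphs. Section 3 formulates the two estimates and gives examples on the role of each hypothesis. The main theorem is proved in Section 4. The difficulty is that delays can increase the energy. We show that they do so only where contributions of opposite sign are about to merge in the graph, and that such cancellation is small in the mean square. Section 5 treats multigrid methods, with synchronized transfers between the levels. It also treats infinite systems, about which Pott asks at the end of Ref. [17].

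The closest earlier energy estimates restrict the delays in terms of the damping. This is so in the deterministic theory of Bertsekas and Tsitsiklis [5, Section 7.5], and in the randomized theories of Avron, Druinsky and Gupta [2] and of Carson and Ma [7]. Those results cover all positive definite matrices. The analysis of hybrid smoothers in Ref. [3] concerns a fixed pattern of old and new values. The rate bounds for delayed averaging in Refs. [13,16] need no small damping, but they deteriorate with the dimension. We know of no earlier smoothing estimate for fixed $\omega$ and an arbitrary bound on the delays.

## 2. Regulated schedules and their graphs

Throughout, $\|\cdot\|$ is the Euclidean norm, $L=I-T$, $\xi$ is a solution of $L\xi=f$, and $e(j)=x(j)-\xi$. The errors satisfy Eq. (1) with $f=0$. The sets $S_j$ and the numbers $s^{il}(j)$ form the *schedule*.

**Definition 2.1.** Let $0=j_0<j_1<\cdots$ and $j_{-1}:=0$. The steps $j_{k-1}\le j<j_k$ form the $k$th **sweep**. The schedule is **$q$-regulated** if

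(i) every component is updated at least once and at most $q$ times in every sweep;

(ii) $s^{il}(j)\ge j_{k-2}$ for all steps $j$ of the $k$th sweep;

(iii) $s^{ii}(j)=j$ for all $i$ and $j$.

**Remark 2.1.** Suppose, as in Ref. [17], that the delays are at most $s$ and that every component is updated within any $c+1$ steps. Then (i) and (ii) hold with $j_k=k\max\{s,c+1\}$. Since $q$ counts the updates of a single component, it need not grow with $n$. Condition (iii) holds if every component belongs to one processor. Changing orders, inner iterations on blocks, and messages which overtake each other are all permitted.

We now put weights on the graph of Ref. [17]. The bracket $[\,\cdot\,]$ is one if the enclosed statement is true and zero otherwise.

**Definition 2.2.** Fix a number $K$ of sweeps. The **vertices** are the elements of
$$\mathcal V=\{(i,j)\mid 0\le j<j_K,\ i\in S_j\},$$
together with the initial vertices $(i,-1)$, which form sweep $0$. We always write $u=(i,j)$ and $u'=(l,j')$, and denote their sweeps by $k$ and $k'$.

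For $u\in\mathcal V$ let $\widehat W(u,u')=t_{il}$ if $u'$ is the last vertex of component $l$ with $j'<s^{il}(j)$, and let $\widehat W(u,u')=0$ otherwise. Let $W$ be the $\mathcal V\times\mathcal V$ block of $\widehat W$. On $\mathcal V\times\mathcal V$ define

$$
\begin{aligned}
G(u,u')&=L_{il}[j'<j], & G_0(u,u')&=L_{il}[k'<k],\\
\Lambda(u,u')&=L_{il}[j'=j], & B(u,u')&=t_{il}[s^{il}(j)\le j'<j],
\end{aligned}
$$

and put $M=I+G+B$.

For $a\in\mathbb R^{\mathcal V}$ let $(Ea)_i$ be the sum of $a$ over the vertices of component $i$, and let $(E_ka)_i$ be the same sum over sweep $k$ only. Finally $(\nabla a)(u)=a(u)-a(u^-)$, where $u^-$ is the preceding vertex of the same component and $a$ is taken as zero on initial vertices.

**Lemma 2.1.** *Let $T$ be symmetric and put $d(u)=x_i(j+1)-x_i(j)$. Then*

$$M\nabla=I-W,\qquad G+G^T+\Lambda=E^TLE, \tag{3}$$

$$Md=-E^TLe(0),\qquad e(j_K)=e(0)+Ed. \tag{4}$$

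**Proof.** We have $M(u,u')=[l=i,\ j'\le j]-t_{il}[j'<s^{il}(j)]$, so the first identity follows by telescoping. The second and the fourth are immediate. For the third, Eq. (1) gives
$$d(u)=-(Le(j))_i-\sum_l t_{il}\bigl(e_l(j)-e_l(s^{il}(j))\bigr)=-(Le(0))_i-(Gd)(u)-(Bd)(u).\qquad\square$$

## 3. Criteria of smoothing

**Definition 3.1.** Consider a family of matrices $T$ with $\langle Le,e\rangle\ge0$ for all $e$, and of schedules. The constants below are positive and are the same for all members of the family and all initial vectors.

(i) The family is **uniformly paracontracting** if there are $K_0,c,\alpha$ such that for all $K\ge K_0$

$$
\|e(j_K)\|_L^2+c\Bigl(\|Le(0)\|^2+K^\alpha\|Le(j_K)\|^2+\sum_{j<j_K}\|x(j+1)-x(j)\|^2\Bigr)\le\|e(0)\|_L^2 . \tag{5}
$$

(ii) It has the **smoothing property** if there are $C,\alpha$ such that for all $K\ge1$

$$\|e(j_K)\|_L^2\le CK^{-\alpha}\|e(0)\|^2. \tag{6}$$

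By Eq. (5), the map $x(0)\mapsto x(j_K)$ strictly reduces the energy of the error unless $x(0)$ is a solution. This is the criterion of Elsner, Koltracht and Neumann [9], taken in a seminorm. For symmetric $T$ with $\|T\|\le1$ we have $\|Le\|^2\le2\|e\|_L^2$, so Eq. (6) implies the smoothing property of Hackbusch [11].

**Remark 3.1.** Lemma 2.1 gives
$$\|e(j_K)\|_L^2=\|e(0)\|_L^2-2\bigl\langle d,(I-\tfrac12\Lambda+B)d\bigr\rangle .$$
In the case (2) with $\rho(|T|)\le1$ one has $\|\Lambda\|\le2\omega$ and $\|B\|\le2q\omega$. Hence the energy decreases if $\omega<1/(2q+1)$. This is the classical argument of Ref. [5]. Without such a restriction its conclusion is false, as the first example shows.

In all examples $f=0$ and $\xi=0$.

**Example 3.1.** Let $\|x\|_L^2=\frac14(x_1-x_2)^2+\varepsilon(x_2-x_3)^2$ with $0<\varepsilon\le\frac14$. The vector $x(0)=(1,1,0)$ has energy $\varepsilon$. Iterate synchronously until $x$ is close to $(\frac23,\frac23,\frac23)$, and then update $x_1$ with the old value $x_2(0)$. The energy is now close to $1/576$. For large $q$ all this is a single sweep. Thus one cannot take $K_0=1$ in general.

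**Example 3.2.** For $T=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ the synchronous iteration only changes the sign of $(1,-1)$, so a positive diagonal is needed. Now let all four entries of $T$ be $\frac12$. In every sweep update both components $q$ times, reading the other component at the start of the sweep. Each sweep multiplies $(1,-1)$ by $-(1-2^{1-q})$. Hence the number of sweeps needed for smoothing can be exponential in $q$.

**Example 3.3.** Keep the last matrix, drop condition (iii), and start from $(0,1)$. Updating the first component gives $(\frac12,1)$. Applying $T$ to these two vectors gives the fixed points $(\frac12,\frac12)$ and $(\frac34,\frac34)$. Every later sweep can reproduce both from their earlier copies, and then update the first component from the former. It ends in $(\frac12,\frac34)$, so Eq. (6) fails.

Next replace $T$ by $(1-\varepsilon)(T\oplus1)+\frac\varepsilon3\mathbf 1\mathbf 1^T$, and let the third component satisfy (iii). The iteration now converges by Ref. [17]. Letting $\varepsilon\to0$ for fixed $K$ shows that Eq. (6) has no uniform constants. So the single current component which suffices for convergence does not suffice for smoothing.

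**Example 3.4.** Let $T$ be symmetric with $0<t_{ii}<1$ and $\rho:=\rho(|T|)>1$. We adapt the construction of Ref. [8]. Let $|T|w=\rho w$ with $0\ne w\ge0$, and let $o_i(k)$ be the oscillation of $x_i$ on $[j_{k-1},j_k]$. The first sweep is one synchronous step, with $x(0)$ chosen so that all $o_i(1)>0$.

Sweep $k\ge2$ updates all components $2N$ times. Let $X_i^+$ and $X_i^-$ be the largest and the smallest value of $\sum_{l\ne i}t_{il}x_l(s_l)/(1-t_{ii})$ for $s_l\in[j_{k-2},j_{k-1}]$. Use the first choice of delays $N$ times and then the second $N$ times. Each half of the sweep multiplies the distance of $x_i$ from $X_i^+$, respectively $X_i^-$, by $t_{ii}^N\le\tau:=\max_l t_{ll}^N$. It follows that
$$X_i^+-X_i^-\le\frac{1+\tau}{1-\tau}\,o_i(k).$$
On the other hand, $o(k-1)\ge hw$ with $h>0$ implies $X_i^+-X_i^-\ge\rho hw_i$. For large $N$ the oscillations grow geometrically. The iteration diverges, and if $L$ is semidefinite, Eq. (5) fails.

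**Example 3.5.** Symmetry cannot be weakened to normality, even without delays. Let $(Tx)_i=\frac12(x_i+x_{i-1})$, with indices modulo $n$. Sweep $k$ updates all components, and then once more those for which $y=i-\frac34k$ lies in $[0,\frac n4)\cup[\frac n2,\frac{3n}4)$ modulo $n$.

The value $x_i(j_K)$ is the expectation of $x(0)$ at the end of a random walk, which runs backwards through the steps and moves from $i$ to $i-1$ with probability $\frac12$ at each update. Per sweep, $y$ has bounded increments, with mean $-\frac14$ on $[0,\frac n4)$ and $+\frac14$ on $[-\frac n4,0)$. For a small absolute $\eta>0$, the expectation of $\exp(\eta|y|)$ therefore grows by at most a constant per sweep until $|y|\ge\frac n4$. A walk started with $|y|\le1$ gets that far with probability $O(K\exp(-\eta n/4))$. The same holds around $y=\frac n2$.

Let $x(0)$ be the indicator of $|i|<\frac n4$, and let $K=\lfloor\exp(\eta n/8)\rfloor$. For large $n$, two components of $x(j_K)$ differ by at least $\frac12$. Thus $\|x(j_K)\|_L^2\ge1/(4n)$ while $\|x(0)\|^2\le n$, and Eq. (6) fails.

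## 4. Smoothing theorems

For comparison we recall the convergence result for irreducible matrices.

**Theorem 4.1** ([17, Theorem 5.3]; cf. Ref. [13]). *Let $T$ be nonnegative and irreducible with $\rho(T)=1$, and let $Lx=f$ be consistent. Suppose that one component is updated per step, and that the delays and the gaps between updates of each component are bounded. If some component $i$ has $t_{ii}>0$ and always uses its own current value, then the iteration (1) converges to a solution.*

Our main result is the following.

**Theorem 4.2.** *Let $q\in\mathbb N$ and $0<\delta\le1$. There are positive constants $K_0,c,C,\alpha$, depending only on $q$ and $\delta$, such that Eq. (5) holds for $K\ge K_0$ and Eq. (6) holds for $K\ge1$, whenever*

*(a) $T$ is symmetric, $\rho(|T|)\le1$, and $t_{ii}\ge\delta$ for all $i$;*

*(b) $Lx=f$ is consistent;*

*(c) the schedule is $q$-regulated.*

Together with Example 3.4 this settles the case (2) for semidefinite $A$. The estimates hold for every $q$ if and only if the comparison matrix of $A$ is positive semidefinite.

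Besides the Perron–Frobenius and Riesz–Thorin theorems, the proof uses the following special case of a theorem of Lamberton.

**Theorem 4.3** ([12]). *Let $\mathcal L$ be a nonnegative self-adjoint operator on $L^2(\Omega)$, where $\Omega$ is a $\sigma$-finite measure space. Suppose that $\exp(-t\mathcal L)$ is a contraction in the $L^p$-norm for all $t\ge0$ and $1\le p\le\infty$. Then there is a constant $C_0$ such that the solution of $w'+\mathcal Lw=F$, $w(0)=0$, satisfies $\|w'\|\le C_0\|F\|$ in the norm of $L^4((0,1)\times\Omega)$.*

**Proof of Theorem 4.2.** There are seven parts. The letters $c$ and $C$ denote positive constants which depend only on $q$ and $\delta$, and may change from line to line.

**I.** (Reduction and notation.) We may assume $T\ge0$. Otherwise split $T=T^+-T^-$ entrywise and pass, as in Ref. [10], to
$$\begin{pmatrix}T^+&T^-\\T^-&T^+\end{pmatrix}.$$
This matrix is similar to $|T|\oplus T$ and satisfies (a). With the same schedule in both halves, it produces the errors $(e(j),-e(j))$.

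A symmetric nonnegative matrix is a direct sum of irreducible ones. Hence there is $v>0$ with $Tv\le v$. Since $T-\delta I\ge0$ and $(T-\delta I)v\le(1-\delta)v$, the spectrum of $L$ lies in $[0,2-2\delta]$. The matrix $\Lambda$ is a direct sum of principal submatrices of $L$, so

$$\langle a,(I-\tfrac12\Lambda)a\rangle\ge\delta\|a\|^2. \tag{7}$$

Put $v(u)=v_i$ and
$$\|a\|_p=\Bigl(\sum_u v(u)^2\,|a(u)/v(u)|^p\Bigr)^{1/p},\qquad\|a\|_\infty=\max_u|a(u)|/v(u).$$
We use the same norms for vectors in $\mathbb R^n$ and for finite sequences of such vectors. They are the $L^p$-norms of $a/v$ for the measure $m$ with weights $v^2$, and $\|\cdot\|_2=\|\cdot\|$. If $|X|v\le Cv$ and $|X|^Tv\le Cv$, then $\|X\|_p\le C$ for $p=1,\infty$, and hence for all $p$. In particular $\|T\|_p\le1$.

Call a matrix $X$ *local* if $|X(u,u')|\le Ct_{il}[\,|k-k'|\le2\,]$. Each component has at most $5q$ vertices in five sweeps, so local matrices satisfy $\|X\|_p\le C$ for all $p$. By Definition 2.1 and $t_{ii}\ge\delta$, the matrices $I$, $\widehat W$, $B$, $\Lambda$, $G-G_0$ and their transposes are local. Finally $\widehat Wv\le v$, so

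$$\|\widehat W^T\|_1\le1. \tag{8}$$

**II.** *There is an absolute constant $\sigma_0$ such that, for $\sigma\ge\sigma_0$, the equations*
$$\sigma U_k+L\sum_{r>k}U_r=h_k,\qquad k=1,\dots,K,$$
*imply $\sigma\|U\|_4\le\sigma_0\|h\|_4$.*

Theorem 4.3 applies to $\tau L$ for every $\tau>0$, because $\|T\|_p\le1$. One constant $C_0$ serves for all $\tau$, $T$ and $v$. Otherwise the direct sum of a sequence of examples would violate that theorem. By rescaling time, the same $C_0$ serves on every finite interval.

Reverse the order of the indices, so that the sum runs over $r<k$. Let $w(0)=0$ and $w'=U_k$ on $(k-1,k)$. On this interval
$$\sigma w'+Lw=h_k+(t-k+1)LU_k.$$
Therefore $\sigma\|U\|_4\le C_0(\|h\|_4+2\|U\|_4)$, and we take $\sigma_0=4C_0$.

**III.** *There is $p>2$, depending only on $q$ and $\delta$, such that*

$$\|(I-\theta W^T)^{-1}\|_p\le\frac{C}{1-\theta},\qquad\tfrac12\le\theta<1. \tag{9}$$

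In this part we replace $T$ by $\theta T$ and $\delta$ by $\delta/2$. Then $\|L^{-1}\|_p\le1/(1-\theta)$, and we have to bound $(I-W^T)^{-1}$. This matrix is nonnegative, since $W$ is nonnegative and nilpotent. It therefore suffices to consider $g\ge0$ and $a=(I-W^T)^{-1}g\ge0$. By Eq. (3),
$$M^Ta=\hat g,\qquad\text{where}\quad\hat g(i,j)=\sum_{j'\ge j}g(i,j').$$

(a) We first replace $B^T$ by a matrix which acts on $a$ in the same way and has a nonnegative quadratic form. Let $X$ consist of those entries of $B^T$ for which $a(u')/v(u')>a(u)/v(u)$. The matrix $X'=B^T-X+X^T$ is nonnegative and local, and $X'(u,u')\ne0$ implies $a(u')/v(u')\le a(u)/v(u)$. Thus $0\le X'a\le Ca$. So $X'a=\Delta a$ for a diagonal matrix $\Delta$ with entries in $[0,C]$. Put
$$R=I-\tfrac12\Lambda+X-X^T+\Delta,\qquad\Gamma=G^T+\tfrac12\Lambda .$$
Then $(R+\Gamma)a=\hat g$, and $R$ and $\Gamma-G_0^T$ are local. By Eqs. (7) and (3), for all $z$,

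$$\langle z,Rz\rangle\ge\delta\|z\|^2,\qquad\langle z,\Gamma z\rangle\ge0. \tag{10}$$

The matrix $R$ depends on $a$, but none of these bounds does.

(b) Let $\nu(u)\in[1,q]$ be the number of updates of component $i$ in sweep $k$, and regard $\nu$ as a diagonal matrix. Suppose $(\sigma\nu+\Gamma)z=h$ with $\sigma\ge\sigma_0$. Put $U_k=E_kz$ and $h'=h-(\Gamma-G_0^T)z$. Then
$$\sigma\nu(u)z(u)+\Bigl(L\sum_{r>k}U_r\Bigr)_i=h'(u).$$
Averaging over the vertices with given $i$ and $k$ yields the equations of II, with the averages $\bar h'$ on the right. Subtracting the averaged equation gives
$$\sigma\nu(u)z(u)=\sigma(U_k)_i+h'(u)-(\bar h'_k)_i.$$
Hence $\sigma\|z\|_4\le C\|h'\|_4\le C\|h\|_4+C\|z\|_4$, with $C$ independent of $\sigma$. For large $\sigma$ we obtain $\|(\sigma\nu+\Gamma)^{-1}\|_4\le C/\sigma$.

(c) We now use the perturbation argument of Meyers [15]. Let $R'=\nu^{-1/2}R\nu^{-1/2}$ and $\Gamma'=\nu^{-1/2}\Gamma\nu^{-1/2}$. Then
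$$R'+\Gamma'=(\sigma I+\Gamma')(I-Y),\qquad Y=(\sigma I+\Gamma')^{-1}(\sigma I-R').$$
By Eq. (10), $\|(\sigma I+\Gamma')^{-1}\|_2\le1/\sigma$ and $\|\sigma I-R'\|_2^2\le\sigma^2-2\sigma\delta/q+C$. Fix $\sigma$, depending only on $q$ and $\delta$, so large that (b) applies and $\|Y\|_2\le1-c$. By (b), $\|Y\|_4\le C$. The Riesz–Thorin theorem gives $p\in(2,4)$, depending only on $q$ and $\delta$, with $\|Y\|_p\le1-c/2$. It also gives $\|(\sigma I+\Gamma')^{-1}\|_p\le C$. Consequently $\|(R+\Gamma)^{-1}\|_p\le C$.

(d) Choose $\psi$ with $E_k\psi=L^{-1}E_kg$ for all $k$, supported on one vertex for each component and sweep. Then $\|\psi\|_p\le C\|g\|_p/(1-\theta)$ and
$$(G_0^T\psi)(u)=\sum_{r>k}(E_rg)_i.$$
Thus $\hat g-G_0^T\psi$ is a local matrix applied to $g$. It follows that
$$\|(R+\Gamma)(a-\psi)\|_p=\|\hat g-(R+\Gamma)\psi\|_p\le C(\|g\|_p+\|\psi\|_p).$$
With (c) this proves Eq. (9). We return to the original $T$ and $\delta$.

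**IV.** Define the *cancellation* of $a\in\mathbb R^{\mathcal V}$ by
$$Z(a)=\widehat W^T|a|-|\widehat W^Ta|\ge0 .$$
*For every $\varepsilon>0$ there is $C_\varepsilon$, depending only on $\varepsilon$, $q$ and $\delta$, such that*

$$\|Z(a)\|\le\varepsilon\|a\|+C_\varepsilon\|(I-W^T)a\|. \tag{11}$$

By Eq. (8) and the triangle inequality,

$$\|Z(a)\|_1\le\|a\|_1-\|W^Ta\|_1\le\|(I-W^T)a\|_1,\qquad Z(a+a')\le Z(a)+2\widehat W^T|a'|. \tag{12}$$

Let $\mu=1-\theta$ and $Q=\mu(I-\theta W^T)^{-1}$. Then $\|Q\|_1\le1$ and $\|Q\|_p\le C$, and hence $\|Q\|_2\le C$. Since $(I-W^T)Q=\mu(I-W^TQ)$, Eq. (12) gives $\|Z(Qa)\|_1\le2\mu\|a\|_1$ for all $a$.

We interpolate in the manner of Marcinkiewicz. For $\kappa,\lambda>0$ write $a=a'+a''$, where $a'$ is the restriction of $a$ to $\{|a|>\kappa\lambda v\}$. By Eq. (12) and Chebyshev's inequality,
$$m\{Z(Qa)>2\lambda v\}\le2\mu\lambda^{-1}\|a'\|_1+C\lambda^{-p}\|a''\|_p^p .$$
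Multiply by $\lambda$ and integrate. Since
$$\int_0^\infty\|a'\|_1\,d\lambda=\frac{\|a\|^2}{\kappa},\qquad\int_0^\infty\lambda^{1-p}\|a''\|_p^p\,d\lambda=\frac{\kappa^{p-2}}{p-2}\|a\|^2,$$
we obtain $\|Z(Qa)\|^2\le C(\mu/\kappa+\kappa^{p-2})\|a\|^2$. Choose first $\kappa$ and then $\mu$ so small that this is at most $\varepsilon^2\|a\|^2$. Now Eq. (11) follows from Eq. (12) and the identity
$$a=Qa+\frac\theta\mu\,Q(I-W^T)a.$$

**V.** *For all $a\in\mathbb R^{\mathcal V}$,*

$$\langle a,Ma\rangle\ge\tfrac12\|Ea\|_L^2+\tfrac\delta2\|a\|^2-C\|(I-W^T)a\|^2. \tag{13}$$

This is where confluence enters. Put $g=(I-W^T)a$, extended by zero to the initial vertices, and $Z=Z(a)$. Fix $u_0\in\mathcal V$. Let $u_1,\dots,u_N$ be the $2q$ preceding vertices of the same component, latest first. If there are fewer, take all of them, including the initial one. Put
$$\zeta(u_0)=\sum_{r=1}^N\bigl(Z(u_r)+|g(u_r)|\bigr).$$
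We claim

$$-a(u_0)\,(B^Ta)(u_0)\le2\delta^{-2q}\,\zeta(u_0)\,\bigl(|a|+B^T|a|\bigr)(u_0). \tag{14}$$

Changing the sign of $a$ if necessary, assume $a(u_0)\ge0$. If $\delta^{2q}a(u_0)\le2\zeta(u_0)$, the claim is clear, so assume the opposite.

Let $a^\pm$ be the positive and negative parts of $a$, and let $y_r^\pm=(\widehat W^Ta^\pm)(u_r)$. Then $Z(u_r)=2\min\{y_r^+,y_r^-\}$. By Definition 2.1(iii) we have $\widehat W(u_{r-1},u_r)\ge\delta$, so
$$y_r^+\ge\delta a^+(u_{r-1}).$$
For $u_r\in\mathcal V$ we have $a(u_r)=y_r^+-y_r^-+g(u_r)$, so
$$a^+(u_r)\ge y_r^+-\tfrac12Z(u_r)-|g(u_r)|.$$
By induction, $y_r^+\ge\delta^{2q}a(u_0)-\zeta(u_0)>\zeta(u_0)\ge Z(u_r)$ for all $r\le N$. Therefore $y_r^-=\frac12Z(u_r)$.

If $B(u,u_0)\ne0$, then $u$ is later than $u_0$ but reads a vertex preceding $u_0$. By Definition 2.1(i) and (ii), that vertex is one of $u_1,\dots,u_N$. Hence $B(u,u_0)\le\sum_r\widehat W(u,u_r)$, and
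$$-(B^Ta)(u_0)\le\sum_ry_r^-\le\zeta(u_0).$$
This proves Eq. (14).

Sum Eq. (14) over $u_0$. Since $\|\zeta\|\le2q(\|Z\|+\|g\|)$, Eq. (11) with a small $\varepsilon$ gives
$$-\langle a,Ba\rangle\le C(\|Z\|+\|g\|)\|a\|\le\tfrac\delta2\|a\|^2+C\|g\|^2 .$$
By Eqs. (3) and (7), $\langle a,Ma\rangle\ge\frac12\|Ea\|_L^2+\delta\|a\|^2+\langle a,Ba\rangle$. Thus Eq. (13) holds.

**VI.** (Duality.) The matrix $M$ is triangular with unit diagonal. For $z\in\mathbb R^n$ and $h\in\mathbb R^{\mathcal V}$ let $a$ solve

$$M^Ta=E^TLz+h. \tag{15}$$

The vector $\nabla^TE^TLz$ equals $(Lz)_i$ at the last vertex of component $i$ and vanishes elsewhere. So Eq. (3) gives $\|(I-W^T)a\|\le\|Lz\|+2\|h\|$. Moreover,
$$\|z-Ea\|_L^2=\|z\|_L^2-2\langle a,Ma\rangle+2\langle a,h\rangle+\|Ea\|_L^2 .$$
Inserting Eq. (13), we find a constant $C_1$ with

$$\|z-Ea\|_L^2+\tfrac\delta2\|a\|^2\le\|z\|_L^2+C_1\bigl(\|Lz\|^2+\|h\|^2\bigr). \tag{16}$$

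The case $z=0$ shows that

$$\|M^{-1}\|\le C. \tag{17}$$

From Eqs. (4) and (15),

$$\langle z,Le(j_K)\rangle+\langle h,d\rangle=\langle z-Ea,Le(0)\rangle. \tag{18}$$

Take $z=e(j_K)$ and $h=d/C_1$. Bound the right side of Eq. (18) by $\frac12\|z-Ea\|_L^2+\frac12\|e(0)\|_L^2$ and use Eq. (16). The result is

$$\|e(j_K)\|_L^2+C_1^{-1}\|d\|^2\le\|e(0)\|_L^2+C_1\|Le(j_K)\|^2. \tag{19}$$

**VII.** (Conclusion.) We show that, for some $\alpha>0$ depending only on $q$ and $\delta$,

$$\|Le(0)\|^2+K^\alpha\|Le(j_K)\|^2\le C\|d\|^2. \tag{20}$$

The argument is a form of Widman's hole filling [18]. Write $M=G_0+X$. Here $X$ is local, and $X(u,u')=0$ unless $k'\in\{k-1,k\}$. Let $d_k$ be the restriction of $d$ to sweep $k$, with $d_0=0$, and let
$$r_k=Le(0)+L\sum_{k'\le k}E_{k'}d=Le(j_k).$$
Row $u$ of Eq. (4) reads $(r_{k-1})_i+(Xd)(u)=0$. Every component occurs in sweep $k$, and $r_k=r_{k-1}+LE_kd$. Therefore

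$$\|r_{k-1}\|^2+\|r_k\|^2\le C\bigl(\|d_{k-1}\|^2+\|d_k\|^2\bigr),\qquad1\le k\le K. \tag{21}$$

For $1\le k<K$ let $d_{>k}$ be the restriction of $d$ to the sweeps after the $k$th. On these sweeps $Md_{>k}=-E^Tr_k-Xd_k$, and on the others $Md_{>k}=0$. By Eqs. (17) and (21) there is $C_2\ge1$ with
$$\|d_{>k}\|^2\le C_2(K-k)\bigl(\|d_{k-1}\|^2+\|d_k\|^2\bigr).$$
Let $F_s$ be the sum of $\|d_k\|^2$ over the last $2s$ sweeps, or over all sweeps if $2s>K$. Put $\alpha=1/(2C_2)$. For $1\le s<K/2$ the last inequality gives
$$F_{s+1}\ge(1+\alpha/s)F_s\ge(1+1/s)^\alpha F_s.$$
Hence $\|d\|^2\ge(K/2)^\alpha F_1$. Together with Eq. (21) for $k=1$ and $k=K$, this proves Eq. (20).

By Eq. (20), the last term of Eq. (19) is at most $\frac12C_1^{-1}\|d\|^2$ once $K$ exceeds a constant $K_0$. Then
$$\|e(j_K)\|_L^2+\tfrac12C_1^{-1}\|d\|^2\le\|e(0)\|_L^2.$$
Since $\|d\|^2=\sum_{j<j_K}\|x(j+1)-x(j)\|^2$, a second use of Eq. (20) gives Eq. (5).

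Finally, let $a$ solve Eq. (15) with $z=e(j_K)$ and $h=0$. The proof of Eq. (20) used only Eqs. (4) and (17) and the form $G_0+X$ of $M$. After reversing the order of the sweeps, $M^T$ has the same form. So that proof applies with $M^T$, $-a$, $z$ in place of $M$, $d$, $e(0)$, and gives
$$K^\alpha\|L(z-Ea)\|^2\le C\|a\|^2.$$
By Eq. (16) and $\|Lz\|^2\le2\|z\|_L^2$, we have $\|a\|\le C\|z\|_L$. Now Eq. (18) yields
$$\|z\|_L^2=\langle L(z-Ea),e(0)\rangle\le CK^{-\alpha/2}\|z\|_L\|e(0)\|,$$
which implies Eq. (6). $\square$

## 5. Asynchronous iterations in multigrid methods and for infinite linear systems

Let $A$ be symmetric positive semidefinite and let $Ax=b$ be consistent. Let $P_1,\dots,P_N=I$ be matrices whose ranges $V_1\subset\dots\subset V_N=\mathbb R^n$ are nested, and put $V_0=\{0\}$. The level matrices are $A_m=P_m^TAP_m$. We assume that their diagonals $D_m$ are positive, and write
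$$|e|_m=\|D_m^{-1/2}P_m^TAe\|.$$

A *visit* to level $m$ applies $K$ sweeps of asynchronous relaxation with parameter $\omega$ to the consistent system $A_my=P_m^T(b-Ax)$, starting from $y=0$. It then replaces $x$ by $x+P_my$. A *V-cycle* visits the levels $N,\dots,1,\dots,N$ in turn. Every visit may have a different schedule.

**Theorem 5.1.** *Let $0<\omega<1$, let all schedules be $q$-regulated, and let the comparison matrices of all $A_m$ be positive semidefinite. There are $K_0,c,\alpha>0$, depending only on $q$ and $\omega$, such that for $K\ge K_0$ a V-cycle turns the error $e$ into an error $\tilde e$ with the following bounds.*

*(i) Suppose that $\min_{w\in V_{m-1}}\|z-w\|_A^2\le\beta|z|_m^2$ for all $m$ and all $z\in V_m$. Then*
$$\|\tilde e\|_A^2\le\frac{\beta}{\beta+cK^\alpha}\,\|e\|_A^2 .$$

*(ii) Suppose instead that every $z$ can be written, modulo the kernel of $A$, as $\sum_mP_mz_m$ with $\sum_m\|z_m\|_{D_m}^2\le\beta_0\|z\|_A^2$, and that for all $y_m,z_m$*
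$$\sum_{m,r}|\langle AP_ry_r,P_mz_m\rangle|\le\beta_1\Bigl(\sum_m\|y_m\|_{D_m}^2\Bigr)^{1/2}\Bigl(\sum_m\|z_m\|_{D_m}^2\Bigr)^{1/2}.$$
*Then*
$$\|\tilde e\|_A^2\le\Bigl(1-\frac{c}{\beta_0(1+\beta_1\sqrt K)^2}\Bigr)\|e\|_A^2 .$$

**Proof.** Consider a visit which turns $e$ into $e'=e+P_my$, and let $y^*$ solve the level system. Then
$$\|e+P_my\|_A^2=\|e+P_my^*\|_A^2+\|y-y^*\|_{A_m}^2,\qquad P_m^TA(e+P_my)=A_m(y-y^*).$$
Apply Eq. (5) with the scaling (2) and $\delta=1-\omega$. Since $\|Ed\|^2\le qK\|d\|^2$, we get

$$\Delta:=\|e\|_A^2-\|e'\|_A^2\ge c\bigl(|e|_m^2+K^\alpha|e'|_m^2+K^{-1}\|y\|_{D_m}^2\bigr). \tag{22}$$

No visit increases the energy, so it suffices to treat the descent $N,\dots,1$. Given Eq. (22), we can follow McCormick [14] for (i) and Xu [20] for (ii).

(i) Work modulo the kernel of $A$, and let $\Pi_m$ be the $A$-orthogonal projection onto $V_m$. Put $\tau=cK^\alpha$ and $\gamma=\tau/(\beta+\tau)$. We claim that the visits $m,\dots,1$ reduce the energy of any $e$ by at least $\gamma\|\Pi_me\|_A^2$. This is trivial for $m=0$.

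After the visit to level $m$ we have $\|\Pi_me'\|_A^2=\|\Pi_me\|_A^2-\Delta$ and
$$\|(\Pi_m-\Pi_{m-1})e'\|_A^2\le\beta|e'|_m^2\le\beta\Delta/\tau.$$
By induction, the total reduction is at least
$$\Delta+\gamma\bigl(\|\Pi_me\|_A^2-\Delta-\beta\Delta/\tau\bigr)=\gamma\|\Pi_me\|_A^2 .$$
The case $m=N$ is the assertion.

(ii) Let $e_m$ be the error before the visit to level $m$, let $y_m$ be the correction, and let $\Delta_m$ be the reduction of energy. Decompose $e$ as in the hypothesis. Since $e_m=e+\sum_{r>m}P_ry_r$, Eq. (22) gives
$$
\begin{aligned}
\|e\|_A^2&=\sum_m\langle Ae_m,P_mz_m\rangle-\sum_{r>m}\langle AP_ry_r,P_mz_m\rangle\\
&\le(1+\beta_1\sqrt K)\Bigl(\frac{\beta_0}{c}\sum_m\Delta_m\Bigr)^{1/2}\|e\|_A .
\end{aligned}
$$
This is the required lower bound for $\sum_m\Delta_m$. $\square$

**Remark 5.1.** Consider the Dirichlet problem for the Poisson equation on a polygon. Use linear finite elements on the uniform refinements of a triangulation without obtuse angles. Then all $A_m$ are M-matrices. The hypotheses of (ii) hold with constants independent of $N$ [20,21], and on a convex polygon so does that of (i) [6,11]. Thus, for any $q$ and any $\omega\in(0,1)$, a fixed number of asynchronous sweeps per visit gives a cycle with $O(n)$ operations and a contraction number bounded below one independently of the mesh.

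We turn to a countable index set. Definition 2.1 is unchanged, but the sets $S_j$ may now be infinite. The next theorem covers, after symmetrization, every reversible Markov chain whose holding probabilities are bounded away from zero. No recurrence and no spectral gap is assumed.

**Theorem 5.2.** *Let $T$ be a countably infinite symmetric matrix with $t_{ii}\ge\delta>0$, such that $|T|$ is a contraction of $\ell^2$. Let the schedule be $q$-regulated and $x(0)\in\ell^2$.*

*(i) If $f=L\xi$ with $\xi\in\ell^2$, then Eqs. (5) and (6) hold with the constants of Theorem 4.2.*

*(ii) If $f=L^{1/2}y$, where $y$ lies in the closure of the range of $L^{1/2}$, then $\|L^{1/2}x(j_K)-y\|\to0$ as $K\to\infty$. In particular the residuals tend to zero in $\ell^2$.*

**Proof.** (i) The errors satisfy $e(j+1)=\sum_{s\le j}T_{j,s}e(s)$, where $|T_{j,s}|\le I+|T|$. So the $T_{j,s}$ are bounded on $\ell^2$. The iteration for the $n$th finite section of $T$ is obtained by projecting $e(0)$, and the result of every step, onto the first $n$ components. These projections converge strongly to $I$. By induction on $j$, the finite iterates therefore converge to $e(j)$ in $\ell^2$. Theorem 4.2 applies to each section, and we pass to the limit.

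(ii) After a translation we may assume $x(0)=0$. The map $\Phi_K:y\mapsto L^{1/2}x(j_K)-y$ is linear and bounded. For $y=L^{1/2}\xi$, part (i) gives $\|\Phi_Ky\|\le\|y\|$ for $K\ge K_0$, and $\Phi_Ky\to0$. Both statements extend to the closure of the range. $\square$

Several questions remain open.

*Constants:* The synchronous iteration has $\alpha=1$. We do not know the best exponent for given $q$ and $\delta$, nor the smallest $K_0$.

*Confluence:* By Example 3.3, one current component is not enough for smoothing. On a mesh it may suffice that every component has a current one within bounded distance.

*Linearity:* Part VI of the proof uses duality. An extension to obstacle problems, or to the nonlinear M-equations proposed in Ref. [17], would need a substitute for it.

*Infinite systems:* Theorem 5.2 requires sweeps common to all components. It does not cover the merely indexwise-regulated sequences of Ref. [17].
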